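# On Node-Fault-Injection Training of a Growing RBF Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum, Leung and Ho proved that node-fault-injection training of a fixed RBF network converges with probability one. For every nonzero target, the limit has a positive excess error under faults. We extend their theorem to networks that gain nodes during training and identify the limit. If the centers are dense in a ball and the step sizes satisfy a Robbins–Monro condition adjusted for the growth, the excess error of the *faulty* network vanishes almost surely, for every i.i.d. data stream with square-integrable output. For bounded centers, independent output noise and nonzero targets satisfying an approximation condition, we also find the best order of the mean excess error of the last iterate over all deterministic schedules. It is $t^{-1/2}$ without weight decay and $t^{-2/3}$ with time-varying weight decay.

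## 1 Introduction

Two classical ways to make a neural network fault tolerant are to inject faults during training and to add redundant nodes [11]. For a fixed RBF network, Sum, Leung and Ho [14, 5] proved that node fault injection, with or without weight decay, converges almost surely to the minimizer of a regularized error. The same recursion is now known as dropout in a linear model. Its moments and central limit theorems are studied in [4, 9], and weaker step size and noise conditions for stochastic approximation are given in [10]. These works keep the number of nodes fixed, so the error caused by faults does not vanish.

The closest results on removing this error are due to Ayme, Boyer, Dieuleveut and Scornet [1, 2], who treat the equivalent problem of zero imputation. They show that the error of the best weights vanishes as the number of features increases. They also prove a mean bound of order $n^{-1/2}$ for averaged training on enough features. There, the features are fixed during a run and the step size is tuned to the sample size $n$. Growing models have been analyzed for fault-free on-line regression [16] and for batch fault tolerant learning [8].

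This paper analyzes a single on-line run in which nodes are added as training proceeds. The new difficulty is that early nodes acquire large weights, which must be unlearned before the network can tolerate faults. Our convergence theorem contains both theorems of [14]. Under the assumptions of Section 3, the need to unlearn also gives lower bounds for every nonzero target and every deterministic schedule, and these are attained for regular targets. Weight decay strictly improves the best order, which gives a precise form to a suggestion at the end of [14].

Our weight decay schedule adapts that of Tarrès and Yao [15], who obtained the order $t^{-2/3}$ for fault-free kernel learning. Their optimality statement is a worst case over an infinite-dimensional class. Our lower bound concerns the fault injection recursion and holds even when the target is a single basis function.

Section 2 defines the algorithms. Section 3 states the results, Section 4 proves them, and Section 5 concludes.

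## 2 Growing RBF training with node fault injection

Let $(x_t,y_t)$, $t\ge1$, be i.i.d. copies of $(x,y)\in\mathbb R^d\times\mathbb R$ with $Ey^2<\infty$. Uniform sampling from a finite training set is a special case. Write
$$f(x)=E[y\mid x],\qquad e=y-f(x),\qquad S=Ee^2 .$$
Norms and inner products of functions are taken in $L^2(\nu)$, where $\nu$ is the law of $x$. Given centers $c_1,c_2,\dots$, possibly repeated, and $\sigma>0$, put
$$\phi_i(x)=\exp(-\|x-c_i\|^2/\sigma),\qquad Q_i=\|\phi_i\|^2 .$$
The fault indicators $\beta_i$ are independent of each other and of the data, with $P(\beta_i=1)=p\in(0,1)$ and $P(\beta_i=0)=q=1-p$.

For a finitely supported weight vector $\theta$, let $T\theta=q\sum_i\theta_i\phi_i$ and $D=\mathrm{diag}(pqQ_i)$. The mean square error of the faulty network is $S+\mathcal E(\theta)$, where the *excess error* is
$$\mathcal E(\theta)=E\Big(f(x)-\sum_i(1-\beta_i)\theta_i\phi_i(x)\Big)^2=\|f-T\theta\|^2+\theta^TD\theta .\tag{1}$$
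Let $\alpha(M)$ be its minimum over networks on the first $M$ nodes. For such networks $\|T\theta\|^2\le(qM/p)\theta^TD\theta$. The triangle and Cauchy–Schwarz inequalities give $\|f\|^2\le(1+qM/p)\mathcal E(\theta)$, so
$$\alpha(M)\ge p\|f\|^2/M .\tag{2}$$

### 2.1 Multinode fault injection training

Step $t$ uses the first $M_t$ nodes, where $1\le M_1\le M_2\le\cdots$. Let $V_t$ be the space of vectors supported on these nodes. The initial vector $\theta(1)\in V_1$ is fixed, and new nodes enter with weight zero. With fresh faults at each step, let $\tilde\phi_t\in V_t$ have entries $(1-\beta_i(t))\phi_i(x_t)$. The update is
$$\theta(t+1)=\theta(t)+\mu_t\hat e_t\tilde\phi_t,\qquad \hat e_t=y_t-\tilde\phi_t^T\theta(t).\tag{3}$$

### 2.2 Weight decay-based multinode fault injection training

With weight decay, the update becomes
$$\theta(t+1)=\theta(t)+\mu_t\{\hat e_t\tilde\phi_t-\lambda_t\theta(t)\}.\tag{4}$$
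A *schedule* is a deterministic sequence $(M_t,\mu_t,\lambda_t)$ with $M_t$ as above and $\mu_t,\lambda_t\ge0$. The sequences $\mu_t$ and $\lambda_t$ need not be monotone. For both algorithms we write
$$\bar\theta(n)=\frac1n\sum_{t=n}^{2n-1}\theta(t),\qquad v_t=E\,\mathcal E(\theta(t)),\qquad \bar v_n=E\,\mathcal E(\bar\theta(n)).$$

## 3 Main Results

Gladyshev's theorem, used in [14], requires a fixed dimension, so we argue directly. For almost sure rates we use the following inequality, in which $E_s$ denotes expectation given the past before step $s$.

**Theorem 1 (Rosenthal–Burkholder inequality; see [12, Theorem 4.1]).** *For $k\ge2$ there is a constant $C_k$ such that every finite martingale difference sequence $(\zeta_s)$ in a separable Hilbert space satisfies*
$$\Big\|\sum_s\zeta_s\Big\|_{L^k}\le C_k\Big\|\sum_sE_s\|\zeta_s\|^2\Big\|_{L^{k/2}}^{1/2}+C_k\Big(\sum_sE\|\zeta_s\|^k\Big)^{1/k}.$$

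### 3.1 Convergence and objective function

**Theorem 2.** *Let $\lambda_t=\lambda\ge0$, and suppose that*
$$\sum_t\mu_t=\infty,\qquad\sum_t\mu_t^2M_t^2<\infty .\tag{5}$$
*Let $\mathcal I$ be the set of nodes ever used, and put $\pi_i=pqQ_i+\lambda$. The functional*
$$\|f-g\|^2+q^2\sum_{i\in\mathcal I}\langle g,\phi_i\rangle^2/\pi_i\tag{6}$$
*has a unique minimizer $g^*\in L^2(\nu)$. Put $\theta_i^*=q\langle g^*,\phi_i\rangle/\pi_i$. With probability one,*
$$\|T\theta(t)-(f-g^*)\|^2+\sum_{i\in\mathcal I}\pi_i(\theta_i(t)-\theta^*_i)^2\to0,\tag{7}$$
*and the objective $\mathcal E(\theta(t))+\lambda\|\theta(t)\|^2$ tends to its infimum over $\bigcup_tV_t$. This infimum is zero if and only if $f$ is orthogonal to*
$$\mathcal N=\Big\{g\in L^2(\nu):\ \sum_{i\in\mathcal I}\langle g,\phi_i\rangle^2/\pi_i<\infty\Big\}.$$

For constant $M_t$, condition (5) is the step size condition of [14]. Let $H_\phi=E\phi\phi^T$, let $Q_g$ be its diagonal part, and let $Y=Ey\phi$. The minimizer of the objective is then
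$$\theta^*=\Big[H_\phi+p(Q_g-H_\phi)+\frac{\lambda}{1-p}I\Big]^{-1}Y,$$
which recovers Theorems 2 and 3 of [14]. With growth, the excess error can vanish.

**Corollary.** *Assume the conditions of Theorem 2 and $M_t\to\infty$.*

*(i) If the set of subsequential limits of $(c_i)$ has positive Lebesgue measure, then $\mathcal E(\theta(t))\to0$ almost surely, for every data law with $Ey^2<\infty$.*

*(ii) Suppose that $d=1$, the centers are bounded and $\nu$ has infinite support. Then $\mathcal E(\theta(t))\to0$ almost surely for every $f\in L^2(\nu)$ if and only if $\sum_iP(c_i)^2=\infty$ for every nonzero real polynomial $P$.*

For example, $c_i=1/\log(i+1)$ satisfies the criterion in (ii), and $c_i=1/i$ does not.

### 3.2 Multinode fault injection training

All the rate results assume the following.

**(A1)** The centers are bounded, $e$ is independent of $x$, and $S>0$.

For bounded centers, $\kappa=\inf_i\langle\phi_i,1\rangle$ is positive. We put $\delta=pq\kappa^2$, so that $D\succeq\delta I$.

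**Theorem 3.** *Assume (A1) and $\lambda_t=0$. Let $0<r\le1$ and $a=r/(1+r)$.*

*(i) If $\alpha(M)=O(M^{-r})$, the schedule*
$$M_t=\lceil t^{1-a}\rceil,\qquad\mu_t=4/(\delta t)\tag{8}$$
*gives $v_t=O(t^{-a})$ and $\bar v_t=O(t^{-a})$. If also $r=1$ and $y$ has moments of all orders, then almost surely $\mathcal E(\theta(t))=O(t^{-1/2+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) If $\inf_MM^r\alpha(M)>0$, every schedule has $\limsup_t t^av_t>0$. Every schedule with $\mu_tM_t\le1$ for large $t$ also has $\limsup_t t^a\bar v_t>0$.*

By (2), part (ii) applies with $a=1/2$ to every $f\ne0$.

### 3.3 Weight decay-based multinode fault injection training

Put $K_Mg=M^{-1}\sum_{i\le M}\langle g,\phi_i\rangle\phi_i$. We use two conditions on the target.

**(A2)** There is $g\in L^2(\nu)$ with $\|f-K_Mg\|=O(M^{-1/2})$.

**(A3)** For some $L$, the target lies in $\mathcal U=\mathrm{span}(\phi_1,\dots,\phi_L)$, and $c_{i+L}=c_i$ for all $i$.

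Condition (A3) is the realizable model of [14], with growth by replicating nodes. It implies (A2), because $K_L$ is positive definite on $\mathcal U$ and $\|K_M-K_L\|\le2L/M$. By the Koksma–Hlawka inequality, (A2) also holds for Halton centers in a cube when $f=\int\langle g,\phi_c\rangle\phi_c\,dc$. Here $\phi_c$ has center $c$ and the integral is over the cube. Finally, (A2) implies $\alpha(M)=O(1/M)$, as the weights $\theta_i=\langle g,\phi_i\rangle/(qM)$ show.

Consider the schedules
$$M_t=\lceil t^{2\rho}\rceil,\qquad\mu_t=t^{-1-\rho},\qquad\lambda_t=4t^{\rho}.\tag{9}$$

**Theorem 4.** *Assume (A1).*

*(i) Under (A2), schedule (9) with $\rho=1/3$ gives $v_t=O(t^{-2/3})$. If $y$ has moments of all orders, then also almost surely $\mathcal E(\theta(t))=O(t^{-2/3+\varepsilon})$ for every $\varepsilon>0$.*

*(ii) If $f\ne0$, every schedule has $\limsup_t t^{2/3}v_t>0$.*

*(iii) Under (A3), schedule (9) with $\rho=1/2$ gives $\bar v_t=O(1/t)$.*

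Thus, under (A1), (A2) and $f\neq0$, the best order of $v_t$ is exactly $t^{-1/2}$ for algorithm (3) and exactly $t^{-2/3}$ for algorithm (4). Under (A3), averaging widens the gap: (4) reaches the order $1/t$ of fault-free least squares, while (3) with $\mu_tM_t\le1$ stays at $t^{-1/2}$.

## 4 Proof of Theorems

Positive constants $c,C$ may change from line to line. They may depend on the problem and the schedule, but not on time. We often use $\|\tilde\phi_t\|^2\le M_t$ and $E_t\hat e_t^2=S+\mathcal E(\theta(t))$. The matrix $A_t=E\tilde\phi_t\tilde\phi_t^T$ acts on $V_t$, and $\|A_t\|\le\operatorname{tr}A_t\le M_t$.

### 4.1 Convergence and objective function (Theorem 2)

We combine the supermartingale method [13] with comparison to a fixed vector, as in on-line kernel learning [7]. Put
$$R(\theta)=S+\mathcal E(\theta)+\lambda\|\theta\|^2,\qquad R_t=R(\theta(t)),\qquad\Delta_t=\hat e_t\tilde\phi_t-\lambda\theta(t).$$
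On $V_t$, the quadratic $R$ has Hessian $2(A_t+\lambda I)$, and its gradient at $\theta(t)$ is $-2E_t\Delta_t$. Also $E_t\|\Delta_t\|^2\le2(M_t+\lambda)R_t$. Hence
$$E_tR_{t+1}\le\{1+2\mu_t^2(M_t+\lambda)^2\}R_t .$$
By (5) and supermartingale convergence, $\sup_tER_t<\infty$ and $R_t$ has an almost sure limit $R_\infty$.

Fix $u\in\bigcup_tV_t$. For large $t$, convexity gives
$$E\|\theta(t+1)-u\|^2\le E\|\theta(t)-u\|^2-\mu_t(ER_t-R(u))+C\mu_t^2M_t .$$
By (5), $\liminf ER_t\le R(u)$. Fatou's lemma then gives $ER_\infty\le\inf R$. Since $R_\infty\ge\inf R$, equality holds almost surely.

To identify the limit, let $\mathcal W\subset L^2(\nu)\oplus\ell^2(\mathcal I)$ be the closure of the set of vectors $(T\theta,(\sqrt{\pi_i}\theta_i)_i)$ with $\theta\in\bigcup_tV_t$. The squared distance from such a vector to $(f,0)$ is $R(\theta)-S$. Testing against each coordinate shows that
$$\mathcal W^\perp=\big\{\big(g,(-q\langle g,\phi_i\rangle/\sqrt{\pi_i})_i\big):g\in\mathcal N\big\}.$$
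Minimizing (6) therefore amounts to projecting $(f,0)$ on $\mathcal W^\perp$. Thus $g^*$ exists and is unique, and the projection of $(f,0)$ on $\mathcal W$ is $(f-g^*,(\sqrt{\pi_i}\theta_i^*)_i)$. By Pythagoras' theorem, the left side of (7) equals $R_t-\inf R$. Finally, $\inf R=S$ if and only if $(f,0)\perp\mathcal W^\perp$, that is, $f\perp\mathcal N$. **Q.E.D.**

*Proof of the Corollary.* For $g\in L^2(\nu)$, the function $\hat g(c)=\langle g,\phi_c\rangle$ is the convolution of the finite signed measure $g\nu$ with a Gaussian. It is real analytic. Taking Fourier transforms shows that it vanishes identically only if $g=0$.

(i) Since $\pi_i\le1+\lambda$, any $g\in\mathcal N$ has $\hat g(c_i)\to0$. Then $\hat g$ vanishes on a set of positive measure, so $g=0$.

(ii) Here $\delta\le\pi_i\le1+\lambda$ and $\|\theta\|^2\le\mathcal E(\theta)/\delta$. By Theorem 2, convergence to zero for all $f$ is equivalent to $\sum_i\hat g(c_i)^2=\infty$ for all $g\ne0$.

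Fix a compact interval containing the centers. If $g\ne0$, factoring out the finitely many zeros of $\hat g$ there gives $|\hat g|\ge c|P|$ for a nonzero polynomial $P$. This proves sufficiency. Conversely, let $P\neq0$ be given. As $L^2(\nu)$ is infinite-dimensional, some $g\ne0$ has $\hat g$ vanishing at each real root of $P$ to at least the same order. Then $|\hat g|\le C|P|$ on the interval, which proves necessity. **Q.E.D.**

### 4.2 Estimates common to both algorithms

Assume (A1) from now on. In $L^2(\nu)\oplus\ell^2$, put $F=(f,0)$ and $J\theta=(T\theta,D^{1/2}\theta)$. Let $J_t$ be the restriction of $J$ to $V_t$, and write $\|w\|_A=\|Jw\|$. Then
$$\mathcal E(\theta)=\|F-J\theta\|^2,\qquad A_t=J_t^*J_t\succeq\delta I.$$
The norm $\|w\|_A$ does not change when nodes are added. Define
$$\gamma_t=\mu_tM_t,\qquad h_t=\gamma_t+\mu_t\lambda_t,\qquad\eta_t=\mu_t(\delta+\lambda_t),$$
$$G_t=(1-\mu_t\lambda_t)I-\mu_tA_t,\qquad\Phi_{t,s}=G_{t-1}\cdots G_{s+1},\qquad\Psi_{n,s}=\frac1n\sum_{n\le t<2n,\ t>s}\Phi_{t,s}.$$
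The products act on $V_s$ through the inclusions $V_j\subset V_{j+1}$, and an empty product is the identity. The mean $m(t)=E\theta(t)$ obeys
$$m(t+1)=(1-\mu_t\lambda_t)m(t)+\mu_tJ_t^*(F-Jm(t)).\tag{10}$$
With the martingale differences $\xi_s=\hat e_s\tilde\phi_s-E_s\hat e_s\tilde\phi_s$, we have $\theta(t)-m(t)=\sum_{s<t}\mu_s\Phi_{t,s}\xi_s$. Consequently
$$v_t=\mathcal E(m(t))+\sum_{s<t}\mu_s^2E\|\Phi_{t,s}\xi_s\|_A^2,\qquad\bar v_n=\mathcal E(E\bar\theta(n))+\sum_{s<2n}\mu_s^2E\|\Psi_{n,s}\xi_s\|_A^2.\tag{11}$$
The term $e_s\tilde\phi_s$ is uncorrelated with the rest of $\xi_s$, so
$$E\xi_s\xi_s^T=SA_s+\Sigma_s,\qquad\Sigma_s\succeq0,\qquad\operatorname{tr}\Sigma_s\le M_sv_s.\tag{12}$$

The matrices $G_t$ need not commute with each other. The first lemma controls their products.

**Lemma 1.** *Suppose $h_j\le1$ for $j\ge s$. Let $w\in V_s$ and $w_t=\Phi_{t,s}w$. For $t>s$:*

*(a) $(1-h_t)\|w_t\|_A\le\|w_{t+1}\|_A\le(1-\eta_t)\|w_t\|_A$ and $\|w_{t+1}\|\le(1-\eta_t)\|w_t\|$.*

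*(b) $\|w_t\|_A^2\sum_{j=s}^{t-1}\mu_j\le2\|w\|^2$.*

*(c) If $\|w\|_A\le\|w\|$, then $\|w_t\|_A\le\|w_t\|$ and $\|w_{t+1}\|\ge\{1-\mu_t(1+\lambda_t)\}\|w_t\|$.*

*Proof.* The matrix $G_t$ commutes with $A_t$ and has spectrum in $[1-h_t,1-\eta_t]$. This gives (a).

Since $G_j^2\preceq I-\mu_jA_j$, telescoping gives $\sum_{s<j<t}\mu_j\|w_j\|_A^2\le\|w\|^2$. Also $\mu_s\|w\|_A^2\le\|w\|^2$. Now (b) follows because $\|w_j\|_A$ is nonincreasing.

For (c), the function $\psi(z)=1-\mu_t\lambda_t-\mu_tz$ is nonnegative and nonincreasing on $[0,M_t]$. Thus $(z-1)\psi(z)^2\le(z-1)\psi(1)^2$ on that interval. Diagonalizing $A_t$ gives
$$\|w_{t+1}\|_A^2-\|w_{t+1}\|^2\le\psi(1)^2\big(\|w_t\|_A^2-\|w_t\|^2\big),$$
and the first claim follows by induction. The second follows from $w_t^Tw_{t+1}\ge\psi(1)\|w_t\|^2$. **Q.E.D.**

**Lemma 2.** *Use schedule (8), or schedule (9) with $\rho\in\{1/3,1/2\}$ and $a=1-\rho$. If $\mathcal E(m(t))=O(t^{-a})$, then $v_t=O(t^{-a})$. If also $M_t=O(t^a)$ and $y$ has moments of all orders, then almost surely $\mathcal E(\theta(t))=O(t^{-a+\varepsilon})$ for every $\varepsilon>0$.*

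*Proof.* In each case $\gamma_t\asymp t^{-a}$, $\eta_t\ge4/t$ and $\mu_t=ct^{-b}$ with $a+b\le2$. Fix $t_0>4$ such that $h_t\le1$ for $t\ge t_0$. For $t>s\ge t_0$ and $w\in V_s$, Lemma 1(a) gives
$$\|\Phi_{t,s}w\|\le C(s/t)^4\|w\|,\qquad\|\Phi_{t,s}w\|_A\le C(s/t)^4\|w\|_A.\tag{13}$$
In particular, the terms $s\le t_0$ of $\theta(t)-m(t)$ have $A$-norm at most $Ct^{-4}\|\theta(t_0+1)-m(t_0+1)\|_A$. Moreover,
$$\|\Phi_{t,s}w\|_A^2\le\frac{C(s/t)^8}{(t-s)\mu_t}\|w\|^2 .$$
For $s\ge t/4$ this is Lemma 1(b). For $s<t/4$, apply (13) up to step $\lfloor t/2\rfloor$ and Lemma 1(b) afterwards. It follows that
$$\mu_s^2M_s\|\Phi_{t,s}w\|_A^2\le\omega_{t,s}\|w\|^2,\qquad\omega_{t,s}=\frac{Ct^{-a}(s/t)^6}{t-s}.\tag{14}$$

The part $SA_s$ of (12) is handled by a covariance bound of the kind used in [6]. Put $Z_t=\sum_{t_0<s<t}\mu_s^2\Phi_{t,s}A_s\Phi_{t,s}^T$. Then $Z_t\preceq2\mu_tI$ by induction, since
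$$Z_{t+1}=G_tZ_tG_t+\mu_t^2A_t\preceq2\mu_tG_t+\mu_t^2A_t\preceq2\mu_t(1-2/t)I\preceq2\mu_{t+1}I.$$
Thus $\operatorname{tr}(A_tZ_t)\le2\gamma_t$. By (11), (12) and (14),
$$t^av_t\le C+t^a\sum_{t_0<s<t}\omega_{t,s}v_s\le C+Ct^{-a}\log t\,\max_{s<t}s^av_s .$$
As $t^{-a}\log t\to0$, the sequence $t^av_t$ is bounded.

For the almost sure bound, fix $k>2/a$ and put $N_t=1+\max_{s\le t}\|\mathcal E(\theta(s))^{1/2}\|_{L^k}$, which is finite. Let $\zeta_s=\mu_sJ\Phi_{t,s}\xi_s$ for $t_0<s<t$. By (14), $E_s\|\zeta_s\|^2\le\omega_{t,s}(S+\mathcal E(\theta(s)))$, and so
$$\Big\|\sum_sE_s\|\zeta_s\|^2\Big\|_{L^{k/2}}\le Ct^{-a}(\log t)N_{t-1}^2 .$$
Since $|\hat e_s|\le|y_s|+(M_s\mathcal E(\theta(s))/\delta)^{1/2}$, we have $\|\xi_s\|_{L^k}\le CM_sN_{t-1}$. Then (13) gives
$$\|\zeta_s\|_{L^k}\le C(s/t)^4\gamma_sM_s^{1/2}N_{t-1}\le Ct^{-a/2}N_{t-1}.$$
Theorem 1 and the triangle inequality yield
$$\|\mathcal E(\theta(t))^{1/2}\|_{L^k}\le Ct^{1/k-a/2}N_{t-1}.$$
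The coefficient tends to zero, so $N_t$ is bounded. Markov's inequality now gives $P(\mathcal E(\theta(t))>t^{-a+\varepsilon})\le Ct^{1-k\varepsilon/2}$. Choose $k>4/\varepsilon$ as well, and apply the Borel–Cantelli lemma. **Q.E.D.**

The lower bounds rest on the quantity
$$\tau_n=\sum_{n\le t<2n}\mu_t(1+\lambda_t),$$
which limits how much can be unlearned between steps $n$ and $2n$. Lemma 3 shows that a polynomial rate is impossible if $\tau_n\to0$. Lemma 4 will show that a rate which is too fast forces $\tau_n\to0$.

**Lemma 3.** *Suppose that $f\ne0$, $h_t\le1$ for large $t$, and $\tau_n\to0$. Then $v_t\ge t^{-o(1)}$. If $\lambda_t\equiv0$, then also $\bar v_t\ge t^{-o(1)}$.*

*Proof.* If $\mu_t=0$ for all large $t$, the iterates use a bounded number of nodes, and (2) applies. Otherwise fix $s$ with $\mu_s>0$, so large that $h_t\le1$ and $\mu_t(1+\lambda_t)\le1/2$ for $t\ge s$.

Let $w$ be the first unit vector and $w_t=\Phi_{t,s}w$. Since $\|w\|_A^2=qQ_1\le1$, Lemma 1(c) gives
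$$\|w_t\|\ge\exp\Big(-2\sum_{j<t}\mu_j(1+\lambda_j)\Big)=t^{-o(1)}.$$
By (12), $E\xi_s\xi_s^T\succeq S\delta ww^T$. Hence (11) gives $v_t\ge S\delta^2\mu_s^2\|w_t\|^2$, which proves the first claim. In the same way, $\bar v_n\ge S\delta^2\mu_s^2\|\Psi_{n,s}w\|^2$.

If $\lambda_t\equiv0$, then $\mu_j\|A_jw_j\|^2\le\|w_j\|_A^2-\|w_{j+1}\|_A^2$. For $s<n\le t<2n$, the Cauchy–Schwarz inequality and Lemma 1(c) give
$$\|w_t-w_n\|\le\sum_{n\le j<t}\mu_j\|A_jw_j\|\le\sqrt{\tau_n}\,\|w_n\|_A\le\sqrt{\tau_n}\,\|w_n\|.$$
Thus $\|\Psi_{n,s}w\|\ge\|w_n\|/2$ for large $n$. **Q.E.D.**

**Lemma 4.** *Suppose that $f\ne0$ and $v_t\to0$. Put $v_n^*=\sup_{t\ge n}v_t$ and $\Gamma_n=\sum_{n\le t<2n}\gamma_t$. Then $h_t\to0$, and for large $n$,*
$$\Gamma_n\le C(1+nv_n^*),\qquad\sum_{n\le t<2n}\mu_t\lambda_t\le C\sqrt{v_n^*}\,(1+nv_n^*).$$

*Proof.* Testing $A_s$ on the all-ones vector gives $\|A_s\|\ge q^2\kappa^2M_s$. By (12),
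$$\mu_s^2E\|\xi_s\|_A^2\ge S\mu_s^2\operatorname{tr}A_s^2\ge c\gamma_s^2.\tag{15}$$
Thus $v_{t+1}\ge c\gamma_t^2$, and $\gamma_t\to0$.

Put $b_t=\langle Jm(t),F\rangle$, so that $|b_t-\|f\|^2|\le\|f\|\sqrt{v_t}$. Equation (10) and $\|J_tJ_t^*\|\le M_t$ give
$$\mu_t\lambda_tb_t\le b_t-b_{t+1}+\|f\|\gamma_t\sqrt{v_t}.$$
Since $b_t\to\|f\|^2>0$, we obtain $\mu_t\lambda_t\to0$ and, for large $n$,
$$\sum_{n\le t<2n}\mu_t\lambda_t\le C\sqrt{v_n^*}\,(1+\Gamma_n).\tag{16}$$

Choose $t_1$ with $h_t\le1$ for $t\ge t_1$. Define $U_{t_1}=0$ and $U_{t+1}=(1-h_t)^2U_t+\gamma_t^2$. By (11), (15) and Lemma 1(a), $U_t\le Cv_t$. Summing $\gamma_t^2\le U_{t+1}-U_t+2h_tU_t$ and using (16), we find
$$\Gamma_n^2/n\le\sum_{n\le t<2n}\gamma_t^2\le Cv_n^*(1+\Gamma_n).$$
Hence $\Gamma_n\le1+Cnv_n^*$. Substituting this into (16) gives the second bound. **Q.E.D.**

We also use Chung's lemma [3]: if $X_t\ge0$, $0<b\le1$ and $X_{t+1}\le(1-4/t)X_t+Ct^{-1-b}$ for large $t$, then $X_t=O(t^{-b})$.

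### 4.3 Injecting multinode fault (Theorem 3)

(i) Let $u_t$ minimize $\mathcal E$ on $V_t$. On that space $\mathcal E(\theta)=\alpha(M_t)+\|\theta-u_t\|_A^2$, and (10) reads $m(t+1)-u_t=G_t(m(t)-u_t)$. For large $t$, therefore,
$$\mathcal E(m(t+1))\le(1-4/t)\mathcal E(m(t))+4\alpha(M_t)/t .$$
Since $r(1-a)=a$, Chung's lemma gives $\mathcal E(m(t))=O(t^{-a})$. Lemma 2 gives the bounds for $\theta(t)$, and convexity gives the bound for $\bar v_t$.

(ii) The hypothesis implies $f\neq0$. Suppose $v_t=o(t^{-a})$. From $\alpha(M_n)\le v_n$ and $a/r=1-a$ we get
$$M_n/n^{1-a}\to\infty.\tag{17}$$
Lemma 4 gives $h_t\to0$ and $\tau_n\le\Gamma_n/M_n\to0$. This contradicts Lemma 3.

Now suppose that $\gamma_t\le1$ for large $t$ and $\bar v_n=o(n^{-a})$. Since $\bar\theta(n)\in V_{2n}$ and $M_n$ is monotone, (17) holds again. We show that $\tau_n\to0$ by an argument of Gauss–Markov type.

For $w\in V_{n-1}$ and $t\ge2n$, the identity $\mu_sA_s=I-G_s$ gives
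$$\sum_{s=n}^{t-1}\mu_s\Phi_{t,s}A_sw=w-\Phi_{t,n-1}w .$$
Average over $2n\le t<4n$ and apply Lemma 1(a). For large $n$,
$$\Big\|\sum_{s=n}^{4n-1}\mu_s\Psi_{2n,s}A_sw\Big\|_A\ge(1-e^{-\delta\tau_n})\|w\|_A .$$
Let $(w^j)$ be a basis of $V_{n-1}$ that is orthonormal for $\|\cdot\|_A$. Bessel's inequality gives $A_s\succeq\sum_j(A_sw^j)(A_sw^j)^T$ for $s\ge n$. By (11), (12) and the Cauchy–Schwarz inequality,
$$\bar v_{2n}\ge S\sum_j\sum_{s=n}^{4n-1}\mu_s^2\|\Psi_{2n,s}A_sw^j\|_A^2\ge\frac{SM_{n-1}}{3n}(1-e^{-\delta\tau_n})^2 .$$
With (17), this forces $\tau_n\to0$, which again contradicts Lemma 3. **Q.E.D.**

### 4.4 WD-based multinode fault injection training (Theorem 4)

(i) We show that, under (A2) and schedule (9) with $\rho\in\{1/3,1/2\}$,
$$\mathcal E(m(t))=O(t^{-2\rho}).\tag{18}$$
Part (i) then follows from Lemma 2.

New nodes start at zero, so we compare $m(t)$ with a running average of good weight vectors. Put $u_t=q^{-2}t^{-2\rho}J_t^*(g,0)$. Then $Tu_t=M_tt^{-2\rho}K_{M_t}g$ and $\|u_t\|=O(t^{-\rho})$. By (A2), $\|F-Ju_t\|=O(t^{-\rho})$. With $t_0$ as in Lemma 2, define
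$$\bar u_{t_0}=0,\qquad\bar u_{t+1}=(1-4/t)\bar u_t+(4/t)u_t .$$
Chung's lemma gives $\|F-J\bar u_t\|=O(t^{-\rho})$, and hence $\|J(\bar u_{t+1}-\bar u_t)\|=O(t^{-1-\rho})$. Therefore $F_t=F-J\bar u_t-4q^{-2}t^{-\rho}(g,0)$ satisfies
$$\|F_t\|=O(t^{-\rho}),\qquad\|F_{t+1}-F_t\|=O(t^{-1-\rho}).$$

Put $\chi_t=m(t)-\bar u_t$. Since $\mu_t\lambda_t=4/t$, equation (10) becomes
$$\chi_{t+1}=(1-\mu_t\lambda_t)\chi_t+\mu_tJ_t^*(F_t-J\chi_t).$$
This is a gradient step on $V_t$ for the quadratic $W_t(\chi)=\|F_t-J\chi\|^2+\lambda_t\|\chi\|^2$, whose minimum is at most $W_t(0)=\|F_t\|^2$. As $0\preceq G_t\preceq(1-4/t)I$,
$$W_t(\chi_{t+1})\le(1-4/t)^2W_t(\chi_t)+8\|F_t\|^2/t .$$
Young's inequality and $\lambda_{t+1}\le(1+1/t)\lambda_t$ give
$$W_{t+1}(\chi)\le(1+1/t)W_t(\chi)+(1+t)\|F_{t+1}-F_t\|^2 .$$
Together these imply $W_{t+1}(\chi_{t+1})\le(1-4/t)W_t(\chi_t)+Ct^{-1-2\rho}$, so $W_t(\chi_t)=O(t^{-2\rho})$. Since $F-Jm(t)=F_t-J\chi_t+4q^{-2}t^{-\rho}(g,0)$, (18) follows.

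(ii) Suppose $v_t=o(t^{-2/3})$. By (2), $1/M_n\le Cv_n^*$. Lemma 4 gives $h_t\to0$ and
$$\tau_n\le C\big(v_n^*+\sqrt{v_n^*}\big)(1+nv_n^*)\to0 .$$
This contradicts Lemma 3.

(iii) Here $M_t=t$ and $\mu_t=t^{-3/2}$. Let $n$ be large, $t_0<s<2n$, $w\in V_s$ and $w_t=\Phi_{t,s}w$. Then
$$Tw_{t+1}=\big(1-4/t-q^2t^{-1/2}K_t\big)Tw_t-\mu_tTDw_t .$$
For $t\ge L$ we have $I\succeq K_t\succeq K_L/2\succeq cI$ on $\mathcal U$. Also $\|Tu\|\le\sqrt t\,\|u\|$ on $V_t$. Thus
$$\|Tw_{t+1}\|\le(1-ct^{-1/2})\|Tw_t\|+\|w_t\|/t .$$
Summing over $\max(n,s+1)\le t<2n$ gives
$$c(2n)^{-1/2}\sum_t\|Tw_t\|\le(\sqrt{2n}+1)\max_t\|w_t\|.$$
Together with $\|w_t\|_A\le\|Tw_t\|+\|w_t\|$ and (13), this yields $\|\Psi_{n,s}w\|_A\le C(s/n)^4\|w\|$.

By (18) and Lemma 2, $v_s$ is bounded, so $E\|\xi_s\|^2\le Cs$. By (18) and convexity, $\mathcal E(E\bar\theta(n))=O(1/n)$. The terms $s\le t_0$ in (11) contribute $O(n^{-8})$. Hence
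$$\bar v_n\le\frac Cn+C\sum_{s<2n}s^{-2}(s/n)^8=O(1/n).$$
**Q.E.D.**

The schedules (9) have $\sum_t\mu_t<\infty$, so they violate the step size condition of [14]. Weight decay does the unlearning, which allows smaller steps and faster growth.

## 5 Conclusions

The convergence theorems of [14] extend to growing networks under condition (5). With centers dense in a ball and $M_t\to\infty$, the error of the faulty network tends almost surely to the noise level. For nonzero targets satisfying (A1) and (A2), the best order of the mean excess error of the last iterate is $t^{-1/2}$ for pure fault injection and $t^{-2/3}$ with weight decay. Under (A1) and (A3), weight decay with averaging reaches $1/t$.

The lower bounds concern deterministic schedules and hold at infinitely many times of one run. They do not exclude a smaller error at a single time chosen in advance. Whether data-dependent schedules can improve the two exponents is left open.
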